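# When Does Block Coordinate Descent Converge in a Few Epochs? A Converse Theorem and the Price of the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the positive definite systems on which block coordinate descent, with uniform blocks and exact block solves, converges in a few epochs. Up to an optimal factor in the block size, this happens if and only if the Hessian has small ridge leverage scores after a diagonal rescaling. The proof rests on a two-sided bound for the expected inverse of a random principal submatrix, valid for every positive definite matrix. We use the same bound to compare kernel approximations by their cost of training. For Matérn-type kernels on a torus of dimension at least three, the number of iterations that the Nyström method needs to reach a given test error is, up to logarithms, the square of the number that the full kernel needs. Random features overtake the Nyström method at an explicit accuracy.

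## 1 Introduction

Tu, Roelofs, Venkataraman and Recht [TRVR16] trained kernel machines on millions of points by repeatedly minimizing over a random block of coordinates. They reported two phenomena. A few passes over the coordinates were often enough. Also, the Nyström approximation gave better estimators than random features but could take much longer to optimize. Their analysis gave upper bounds that are never better than that of gradient descent. They asked for a rate that exploits the exact block solve, which becomes a Newton step at full block size.

Later work found conditions under which the method is fast: the Hessian should have few large eigenvalues, and it should be incoherent. Sufficient conditions leave both phenomena partly unexplained. They do not say whether other mechanisms also produce fast convergence, and upper bounds cannot show that one system is harder than another. This paper supplies the lower bounds.

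We first show that the expected block step is a damped Newton step, with the damping bounded on both sides by diagonal matrices. Consider the error made in approximating one coordinate by a random set of the others. Arithmetic means of this error bound the damping from above, and harmonic means bound it from below.

From the lower bound we derive a converse theorem for all Hessians. If block size $b$ suffices for convergence in $N$ epochs, then after a diagonal rescaling the Hessian has $O(bN)$ outlying eigenvalues, is incoherent, and has average condition number $O(N)$ on the rest of its spectrum. In the other direction, the condition we obtain guarantees $O(N)$ epochs at block size $O(bN\log d)$, where $d$ is the number of coordinates. This block size cannot be reduced.

Finally, we determine the cost of the three solvers of [TRVR16] for Matérn-type kernels with eigenvalues $\ell^{-2\beta}$. Up to logarithms, test error $\epsilon$ takes $1/(\epsilon b^{2\beta})$ iterations with the full kernel, the square of this with the Nyström method, and $1/(\epsilon b)$ with random features. The lower bounds also cover the fixed, reshuffled partitions used in their implementation.

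## 2 Background

**Notation.** Throughout, $A\in\mathbb R^{d\times d}$ is positive definite, $d\ge2$, and $\|u\|_A^2=u^{\mathsf T}Au$. For $I\subseteq[d]$, let $P_I$ be the coordinate projection and put $A_I^\dagger:=(P_IAP_I)^\dagger$. This is the inverse of the principal submatrix, padded with zeros. We write $\operatorname{diag}(X)$ for the diagonal part of $X$, and $X+t$ for $X+t\,\mathrm{Id}$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to constants that are absolute or, in statements about a kernel, depend only on that kernel.

### 2.1 Kernel methods and approximations

Let $k$ be a kernel with RKHS $\mathcal H$, and let $K$ be its matrix on data $x_1,\dots,x_n$ with labels $y$. The three systems of [TRVR16] are as follows.

- **Full kernel.** Here $d=n$, and the system is $(K+n\lambda)w=y$.
- **Nyström method.** Here $d=p$, and $S$ is a uniform set of $p$ landmarks. With $K_S$ the corresponding columns of $K$, one minimizes $\frac1n\|K_Sw-y\|^2+\lambda w^{\mathsf T}K_{SS}w+\lambda\gamma\|w\|^2$. Thus $A=\frac1nK_S^{\mathsf T}K_S+\lambda K_{SS}+\lambda\gamma$.
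- **Random features.** Here $d=p$, and $Z_{ij}=\varphi_j(x_i)/\sqrt p$ for independent random functions with $\mathbb E\,\varphi(x)\varphi(x')=k(x,x')$. One minimizes $\frac1n\|Zw-y\|^2+\lambda\|w\|^2$. Thus $A=\frac1nZ^{\mathsf T}Z+\lambda$.

The predictor $f_w$ is $\sum_jw_jk(\cdot,x_j)$ in the first two cases and $\sum_jw_j\varphi_j/\sqrt p$ in the third.

### 2.2 Related work

The rate of block coordinate descent is the least eigenvalue of an expected projection [GR15, QRTF16, TVW+17]. This projection is known exactly for determinantal sampling [MDK20]. It is known approximately for sub-Gaussian sketches [DLLM20, DR24], where the rate is tied to the error of the randomized SVD.

For uniform blocks, spectral upper bounds on the iteration count hold after a randomized Hadamard transform [DY24, DNRY25]. The transform can be avoided by leverage score sampling [RFY+24], or by constraining the iterates with a Nyström approximation [LR25]. Lower bounds for uniform blocks have been computed for special families [TVW+17]. We know of no earlier structural converse for general matrices.

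The number of Nyström landmarks and random features that suffice statistically is studied in [Bac13, AM15, RCR15, RR17]. The Nyström system can be preconditioned using $p^2$ memory [RCR17], and block methods remain of interest when this is too much [VMR+26].

We borrow several tools. Bounding a random Cholesky step through the mean residual comes from [CETW25], and a related recursion for inverses appears in [CKP+14]. Deleting indices one at a time is a device of reverse iterative volume sampling [DW18]. The sufficiency half of Theorem 4.2 combines the leverage argument of [Bac13, AM15] with the Schur complement viewpoint of [LR25]. Our main contributions are the lower bound in Theorem 4.1, the necessity half of Theorem 4.2, and the matching kernel rates.

## 3 Algorithm

Let $F(w)=\frac12\|w-w_*\|_A^2$. Exact minimization over a block $I_\tau$ of size $b$ is the update
$$w^{\tau+1}=w^\tau-A_{I_\tau}^\dagger\nabla F(w^\tau).$$
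For a uniformly random $b$-subset $I$, define
$$G_b:=\mathbb E A_I^\dagger,\qquad \Gamma_b:=G_b^{-1}-A .$$
Since $0\prec G_b\preceq A^{-1}$, we have $\Gamma_b\succeq0$. The expected step is $-(A+\Gamma_b)^{-1}\nabla F$, so we call $\Gamma_b$ the *damping*. The iteration and epoch complexities are
$$T_b:=\frac1{\lambda_{\min}(AG_b)}=1+\lambda_{\max}(A^{-1}\Gamma_b),\qquad N_b:=\frac bd\,T_b .$$
Since $\operatorname{Tr}(AG_b)=b$, we always have $N_b\ge1$. The next proposition justifies these names. Part (a) is standard [GR15].

**Proposition 3.1.**

(a) For independent uniform blocks, $\mathbb EF(w^\tau)\le(1-1/T_b)^\tau F(w^0)$.

(b) For every sequence of blocks and every $g\in\mathbb R^d$,
$$\langle g,w^\tau-w^0\rangle^2\le\|w^0-w_*\|_A^2\sum_{t<\tau}g^{\mathsf T}A_{I_t}^\dagger g. \tag{1}$$

(c) Suppose each block is uniform, with arbitrary dependence between blocks. There is a starting point $w^0\ne w_*$ such that $\mathbb EF(w^\tau)\ge F(w^0)/4$ for all $\tau\le T_b/4$.

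By (c), lower bounds on $T_b$ also apply when one fixes a random partition and reshuffles it in each epoch.

## 4 Optimization and statistical rates

The appendices contain the proofs.

**Known convergence rates.** Let $m=\lambda_{\min}(A)$ and $L=\lambda_{\max}(A)$. The bound of [TRVR16] is $O\big(\frac Lm+\frac{d\log d}{bm}\max_iA_{ii}\big)$ iterations per constant factor of error. The analysis of [QRTF16] gives $N_b\le\max_iA_{ii}/m$. Neither bound records how well the coordinates in a block explain one another.

### 4.1 A two-sided rate for quadratic functions

For $i\notin J$, let
$$v_i(J):=(A-AA_J^\dagger A)_{ii}=\min\{\|u\|_A^2:\ u_i=1,\ \operatorname{supp}u\subseteq J\cup\{i\}\}=\frac1{(A^\dagger_{J\cup\{i\}})_{ii}} . \tag{2}$$
This is a diagonal entry of the error of the Nyström approximation of $A$ with landmarks $J$. For $0\le j\le d-1$, define diagonal matrices of arithmetic and harmonic means by
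$$(V_j)_{ii}:=\mathbb E\,v_i(J),\qquad (H_j)_{ii}:=\big(\mathbb E\,v_i(J)^{-1}\big)^{-1},$$
where $J$ is a uniform $j$-subset of $[d]\setminus\{i\}$.

**Theorem 4.1.** For every positive definite $A$ and $1\le b\le d-1$,
$$\sum_{j=b}^{d-1}\frac d{(j+1)^2}H_j\ \preceq\ \Gamma_b\ \preceq\ \Big(\sum_{j=0}^{b-1}\frac d{(d-j)^2}V_j^{-1}\Big)^{-1}. \tag{3}$$
In particular, for $b\le d/2$,
$$\frac d{4b}H_{2b-1}\ \preceq\ \Gamma_b\ \preceq\ \frac{2d}bV_{\lfloor b/2\rfloor}. \tag{4}$$

The upper bound gives $N_b\le1+2\|V_{\lfloor b/2\rfloor}\|/m$. The direct solve thus replaces the diagonal of the Hessian by the diagonal of its Nyström error, and $L$ disappears. The lower bound shows that this is the entire gain whenever the two means in (4) are comparable.

Both inequalities come from one estimate for a random Cholesky step. For the upper bound we add coordinates to the empty block. For the lower bound we delete coordinates from the full block, which performs Cholesky steps on $A^{-1}$.

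### 4.2 A necessary and sufficient condition for few epochs

Define
$$\kappa_b(A):=\frac db\ \min_{\substack{D\text{ diagonal}\\ 0\preceq D\preceq A}}\ \max_i\Big[A\Big(A+\frac dbD\Big)^{-1}\Big]_{ii}.$$
The minimum is attained at some $D\succ0$. Indeed, the $i$-th entry equals $1$ if $D_{ii}=0$ and is less than $1$ otherwise. So $\kappa_b\le t$ means that some diagonal rescaling $\tilde A=D^{-1/2}AD^{-1/2}$ satisfies $\tilde A\succeq\mathrm{Id}$ and has all its ridge leverage scores at level $d/b$ at most $tb/d$.

**Theorem 4.2.** For every positive definite $A$ and every $b\in[d]$,
$$N_b\ \ge\ \frac{\kappa_b}{12},\qquad\text{and}\qquad N_{b'}\ \le\ 12\,\kappa_b\quad\text{whenever}\quad 52\,b\,\kappa_b\log(2d)\le b'\le d .$$

Consequently, a family of systems is solved in polylogarithmically many epochs at block size $b\operatorname{polylog}(d)$ if and only if $\kappa$ is polylogarithmic at some block size of that order.

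For a kernel matrix, put $d_{\rm eff}(t)=\operatorname{Tr}K(K+nt)^{-1}$ and $d_{\max}(t)=n\max_i[K(K+nt)^{-1}]_{ii}$.

**Corollary 4.3.**

(a) Every $A$ has a diagonal rescaling whose eigenvalues $\sigma_\ell$ are all at least $1$ and satisfy
$$\frac1d\sum_\ell\min(\sigma_\ell,\,d/b)\le24N_b .$$

(b) Let $A=K+n\lambda$ with $K\succeq0$ and $\lambda>0$. Then $\kappa_b\le1+d_{\max}(\lambda n/b)/b$. If $d_{\max}(\lambda)\le n/2$, then
$$N_b\ge \frac{d_{\rm eff}(\lambda n/b)}{24\,b}.$$

By (a), at most $24bN_b$ eigenvalues exceed $d/b$, and the others sum to at most $24dN_b$. Up to rescaling, the spectral shape exploited in [DY24, DNRY25] is therefore necessary. Part (b) shows that the relevant effective dimension is taken at $\lambda n/b$ rather than at $\lambda$.

The next result shows that the block size in Theorem 4.2 is optimal up to a constant, and that enlarging the blocks never increases the epoch complexity.

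**Proposition 4.4.**

(a) For all large $r$ and $d=r^2$, there is an $A$ with $\kappa_b\asymp r/b$ for all $b\le r$, and $T_{b'}\ge e^{\sqrt r/4}$ for all $b'\le\frac12r\log r$.

(b) For every $A$ and $b<d$, we have $N_{b+1}-1\le\frac{d-b-1}{d-b}(N_b-1)$.

Comparisons of block size $b$ with block size one appear in [QRTF16, LR25], and for Gibbs samplers in [Lee23]. Our proof of (b) uses a variance drop argument like that of [ABBN04].

### 4.3 Rates for kernel optimization

Let the data be independent and uniform on the torus $\mathbb T^q=\mathbb R^q/\mathbb Z^q$. Let
$$k(x,x')=\sum_{\omega\in\mathbb Z^q}\mu_\omega\cos\big(2\pi\omega\cdot(x-x')\big),\qquad \mu_\omega=\mu_{-\omega}\asymp(1+|\omega|)^{-2\beta q},\qquad\sum_\omega\mu_\omega=1,$$
with $\beta>1/2$. The $\ell$-th eigenvalue is of order $\ell^{-2\beta}$, as in the polynomial decay setting of [TRVR16]. This class includes the periodized Matérn kernel of every smoothness $\nu>0$, with $2\beta=1+2\nu/q$.

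The random features are $\varphi(x)=\sqrt2\cos(2\pi\omega\cdot x+\vartheta)$, with $\omega\sim\mu$ and a uniform phase $\vartheta$. For the Nyström method we always assume that $n\ge2$ and that $\lambda$ is *admissible*:
$$(C_0\log n/n)^{2\beta}\le\lambda\le1,$$
where $C_0$ is a large constant. For large $n$, this includes the choice $\lambda=n^{-2\beta/(2\beta+1)}$ of [TRVR16].

| Method | Iteration complexity $T_b$ | Iterations to test error $\epsilon$ |
|---|---|---|
| Full kernel | $\dfrac nb+\dfrac1{\lambda b^{2\beta}}$ | $\dfrac1{\epsilon\, b^{2\beta}}$ |
| Nyström | $\dfrac pb+\dfrac p{\gamma b^{2\beta}}+\dfrac p{\lambda\gamma b^{4\beta}}$ | $\Big(\dfrac1{\epsilon\, b^{2\beta}}\Big)^2$ |
| Random features | $\dfrac pb$ | $\dfrac1{\epsilon\, b}$ |

*Table 1. Matching upper and lower bounds for $q\ge3$. The middle column is sharp up to constants and the last up to logarithms.*

**Theorem 4.5.** Let $q\ge3$ and $b\le cd/\log d$. With probability at least $0.9$, $T_b$ is within constant factors of the middle column of Table 1, under the following conditions:

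- for the full kernel, $\lambda\ge n^{-2\beta}$;
- for the Nyström method, $\gamma\ge p^{1-2\beta}+p^{1-4\beta}/\lambda$;
- for random features, $p\ge1/\lambda$.

The first two conditions are needed only for the lower bounds.

The random features entry already follows from [QRTF16]. The Nyström entry shows that the bound $\widetilde O(p/(\lambda\gamma))$ of [TRVR16] is sharp for polylogarithmic blocks, and that the direct solve divides this term by $b^{4\beta}$.

A large $T_b$ might be caused by directions that have no effect on prediction. The next theorem rules this out.

Take labels $y_i=f_*(x_i)$ and start from $w^0=0$. A *configuration* consists of $n,p,\lambda,\gamma$ and a sequence of blocks of size $b$. The sequence may be random, but it is independent of the data and the features. For each method, let $\tau(\epsilon,b)$ be the least $\tau$ for which some configuration satisfies
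$$\mathbb P\big\{\|f_{w^\tau}-f_*\|_{L^2}^2\le\epsilon\big\}\ge\tfrac12\qquad\text{for every }f_*\text{ with }\|f_*\|_{\mathcal H}\le1 .$$

**Theorem 4.6.** Let $q\ge3$ and $\epsilon\le c\,b^{-2\beta}$. For each method, let $R$ be its entry in the last column of Table 1. Then
$$R\ \lesssim\ \tau(\epsilon,b)\ \lesssim\ R\log^2(1/\epsilon).$$
The upper bounds are attained by independent uniform blocks. The Nyström bound is attained with $p\lesssim\epsilon^{-1/(2\beta)}\log(1/\epsilon)$, whereas random features require $p\gtrsim1/\epsilon$.

This proves, for these kernels, the tradeoff observed in [TRVR16]. The Nyström method needs polynomially fewer features, but no choice of $p$, $\gamma$ or admissible $\lambda$ avoids the squared iteration count. In the cost model of [TRVR16], an iteration costs the same for both approximations at equal $n$. Up to logarithms, the Nyström method is therefore faster when $\epsilon>b^{1-4\beta}$, and random features are faster when $\epsilon<b^{1-4\beta}$.

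Eigenvalue decay alone does not determine the rate, as the following example shows.

**Proposition 4.7.** Let $q=1$, let $\beta$ be an integer, let $x_i=i/n$, and let $\lambda=n^{-2\beta}$. For $b\ge2\beta$, the full kernel system has $T_b\lesssim(n/b)^{\beta+1}$.

For the same $\beta$ and $\lambda$, Theorem 4.5 gives $(n/b)^{2\beta}$. On the circle, occasional clusters of nearby points in a block produce the faster convergence. The harmonic means in Theorem 4.1 account for such rare events.

## 5 Conclusion

Convergence in a few epochs is governed by the ridge leverage scores of a rescaled Hessian. For Matérn-type kernels, the slower optimization of the Nyström system is unavoidable for block coordinate descent and is visible in the test error.

Several questions remain. Since $\kappa_b\le d/b$, Theorem 4.2 does not describe very slow convergence, and there one must estimate the means in Theorem 4.1 directly. We have not determined the sharp rates for $q\le2$ or for Gaussian kernels. Theorem 4.6 concerns noiseless labels and worst-case targets, and our lower bounds do not cover momentum or data-dependent blocks.

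## Appendix A. Proofs for general quadratics

### A.1 Proof of Proposition 3.1

Put $e^t=w^t-w_*$ and $\delta^t=w^{t+1}-w^t$. The vector $-\delta^t=A_{I_t}^\dagger Ae^t$ is the $A$-orthogonal projection of $e^t$ onto the vectors supported on $I_t$. Hence
$$\|e^{t+1}\|_A^2=\|e^t\|_A^2-\|\delta^t\|_A^2 .$$

(a) The conditional mean of $\|\delta^t\|_A^2$ is $(e^t)^{\mathsf T}AG_bAe^t\ge\|e^t\|_A^2/T_b$.

(b) Since $\delta^t$ is supported on $I_t$, we have $|\langle g,\delta^t\rangle|\le(g^{\mathsf T}A_{I_t}^\dagger g)^{1/2}\|\delta^t\|_A$. Sum over $t$, apply Cauchy–Schwarz, and use $\sum_t\|\delta^t\|_A^2\le\|e^0\|_A^2$.

(c) Choose $g$ with $g^{\mathsf T}A^{-1}g=1$ and $g^{\mathsf T}G_bg=1/T_b$, and take $e^0=A^{-1}g$. By (1),
$$\mathbb E\|e^\tau\|_A\ge\mathbb E\langle g,e^\tau\rangle\ge1-\sqrt{\tau/T_b}\ge\tfrac12 .$$
Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.1

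**Lemma A.1.** Let $X\succeq0$ be a random matrix that takes finitely many values and has exactly $r$ nonzero diagonal entries. Given $X$, choose $i$ uniformly among these entries, and put $Y=X-Xe_ie_i^{\mathsf T}X/X_{ii}$. If $\mathbb EY\succ0$, then
$$(\mathbb EY)^{-1}\succeq(\mathbb EX)^{-1}+\frac1r\operatorname{diag}(\mathbb EX)^{-1}.$$

*Proof.* Write $\bar X=\mathbb EX\succeq\mathbb EY\succ0$. If $X_{ii}=0$ then $Xe_i=0$. With the convention $0/0=0$, Cauchy–Schwarz gives, for fixed $i$ and $z$,
$$\mathbb E\frac{(z^{\mathsf T}Xe_i)^2}{X_{ii}}\ge\frac{(z^{\mathsf T}\bar Xe_i)^2}{\bar X_{ii}} .$$
Summing over $i$ yields $\mathbb EY\preceq\bar X-\bar XW\bar X$, where $W=\frac1r\operatorname{diag}(\bar X)^{-1}$. Now apply $\mathrm{Id}-U\preceq(\mathrm{Id}+U)^{-1}$ with $U=\bar X^{1/2}W\bar X^{1/2}$. This gives $\mathbb EY\preceq(\bar X^{-1}+W)^{-1}$. ∎

**Lower bound.** Let $1\le j\le d-1$, and take $X=A_I^\dagger$ with $I$ uniform of size $j+1$. The block inverse formula gives $Y=A^\dagger_{I\setminus\{i\}}$, and $I\setminus\{i\}$ is uniform of size $j$. By (2), $\operatorname{diag}(G_{j+1})=\frac{j+1}dH_j^{-1}$. Lemma A.1 gives
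$$G_j^{-1}\succeq G_{j+1}^{-1}+\frac d{(j+1)^2}H_j .$$
Sum from $j=b$ to $d-1$, and use $G_d^{-1}=A$.

**Upper bound.** Let $R_J=A-AA_J^\dagger A$, and let $\bar R_j$ be its mean over uniform $j$-subsets. The null space of $R_J$ consists of the vectors supported on $J$. Hence $R_J$ has $d-j$ nonzero diagonal entries, and $\bar R_j\succ0$ for $j<d$.

Take $X=R_J$ with $|J|=j<b$. Then $Y=R_{J\cup\{i\}}$, and $\operatorname{diag}(\bar R_j)=\frac{d-j}dV_j$. Lemma A.1 gives
$$\bar R_{j+1}^{-1}\succeq\bar R_j^{-1}+\frac d{(d-j)^2}V_j^{-1}.$$
Moreover, $\bar R_b=A-A(A+\Gamma_b)^{-1}A=A(A+\Gamma_b)^{-1}\Gamma_b$. So $\Gamma_b$ is invertible, and
$$\bar R_b^{-1}=A^{-1}+\Gamma_b^{-1}. \tag{5}$$
Summing over $j<b$, with $\bar R_0=A$, proves (3).

By (2), $v_i(J)$ decreases as $J$ grows, so $V_j$ and $H_j$ are nonincreasing in $j$. To obtain (4), keep the terms $b\le j\le2b-1$ on the left of (3) and the terms $\lfloor b/2\rfloor\le j<b$ on the right. ∎

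Since $V_j\preceq\operatorname{diag}(A)$, (3) also gives
$$\Gamma_b\preceq\frac db\operatorname{diag}(A). \tag{6}$$

### A.3 Proof of Theorem 4.2

Write $s=d/b$.

**Necessity.** If $b>d/2$, then $\kappa_b\le s<2$ and the claim is immediate. Otherwise, put $H=H_{2b-1}$ and $D=H/(4N_b)$. By (4), $\frac s4H\preceq\Gamma_b\preceq T_bA$, so $D\preceq A$. We show that all leverage scores are small for this $D$.

Fix $i$ and write $h=H_{ii}$. Let $J$ be a uniform $(2b-1)$-subset of $[d]\setminus\{i\}$, let $v=v_i(J)$, and let $u$ be the minimizer in (2). Define the weighted average
$$\bar u:=h\,\mathbb E[u/v].$$
Then $\bar u_i=1$. By Jensen's inequality and $\|u\|_A^2=v$,
$$\|\bar u\|_A^2\le h^2\,\mathbb E\big[\|u\|_A^2/v^2\big]=h .$$
For $j\ne i$, the entry $u_j$ vanishes unless $j\in J$, an event of probability $\frac{2b-1}{d-1}\le\frac2s$. Cauchy–Schwarz gives $\bar u_j^2\le\frac2sh^2\,\mathbb E[u_j^2/v^2]$. Since $D\preceq A$,
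$$s\sum_{j\ne i}D_{jj}\bar u_j^2\le2h^2\,\mathbb E\big[\|u\|_A^2/v^2\big]=2h .$$
Therefore $\bar u^{\mathsf T}(A+sD)\bar u\le3h+sD_{ii}$. As $\bar u_i=1$, this implies $[(A+sD)^{-1}]_{ii}\ge1/(3h+sD_{ii})$. It follows that
$$[A(A+sD)^{-1}]_{ii}=1-sD_{ii}[(A+sD)^{-1}]_{ii}\le\frac{3h}{sD_{ii}}=\frac{12N_b}s .$$
Thus $\kappa_b\le12N_b$.

**Sufficiency.** Both $T_{b'}$ and $\kappa:=\kappa_b$ are invariant under positive diagonal rescaling. We may therefore assume that $A\succeq\mathrm{Id}$ and $[A(A+s)^{-1}]_{ii}\le\kappa/s$ for all $i$. Then $\kappa\ge s/(1+s)\ge1/2$. The case $b'=d$ is trivial, so assume $b'<d$. Put $r=\lceil24b\kappa\log(2d)\rceil$, and note that $2r\le b'$.

Let $a_i=A^{1/2}e_i$ and
$$X_i=(A+s)^{-1/2}\big(a_ia_i^{\mathsf T}+s/d\big)(A+s)^{-1/2}.$$
These positive semidefinite matrices sum to $\mathrm{Id}$, and each has norm at most $\kappa/s+1/d\le3\kappa/s$.

We use the matrix Chernoff bound for sampling without replacement [Tro11, Theorem 2.2]. If the summands have norm at most $B$ and their expected sum is $\mu\,\mathrm{Id}$, then the sum has least eigenvalue at most $\mu/2$ with probability at most $de^{-\mu/(8B)}$. Let $J$ be a uniform $r$-subset, so that $\mu=r/d$ and $B=3\kappa/s$. With probability at least $1/2$,
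$$\frac dr\sum_{j\in J}a_ja_j^{\mathsf T}+s\ \succeq\ \tfrac12(A+s). \tag{7}$$

Fix such a $J$. The projector onto $\{a_j:j\in J\}^\perp$ is at most $s$ times the inverse of the left side of (7). Hence, for $i\notin J$,
$$v_i(J)\le2s\,a_i^{\mathsf T}(A+s)^{-1}a_i\le2\kappa .$$
Complete $J$ to a $b'$-subset $I$ by adding $b'-r\ge b'/2$ uniform coordinates. Apply (5) and (6) to the restriction of $R_J$ to $[d]\setminus J$. With $\theta=4\kappa d/b'$ and $\psi(x)=\theta x/(\theta+x)$, we obtain
$$\mathbb E[R_I\mid J]\preceq\psi(R_J)\preceq\psi(A)\preceq\frac\theta{\theta+1}A .$$
The second step uses the operator monotonicity of $\psi$, and the third uses $A\succeq\mathrm{Id}$.

When (7) fails, we still have $R_I\preceq A$. Thus
$$AG_{b'}A=A-\mathbb ER_I\succeq\frac{A}{2(\theta+1)} .$$
So $T_{b'}\le2+2\theta$, and $N_{b'}\le2+8\kappa\le12\kappa$. ∎

### A.4 Proofs of Corollary 4.3 and Proposition 4.4

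*Proof of Corollary 4.3.* Let $D$ attain $\kappa_b$. Then
$$\operatorname{Tr}A(A+sD)^{-1}\le b\kappa_b\le12bN_b . \tag{8}$$
The left side equals $\sum_\ell\sigma_\ell/(\sigma_\ell+s)$, where $\sigma_\ell$ are the eigenvalues of $D^{-1/2}AD^{-1/2}$. Each term is at least $\min(\sigma_\ell,s)/(2s)$, which proves (a).

For (b), write $\rho=n\lambda$. The first claim follows by choosing $D=\rho\,\mathrm{Id}$, since $A(A+s\rho)^{-1}\preceq K(K+s\rho)^{-1}+1/s$. If $d_{\max}(\lambda)\le n/2$, then $(A^{-1})_{ii}\ge1/(2\rho)$. Every positive diagonal $D\preceq A$ therefore has $D_{ii}\le1/(A^{-1})_{ii}\le2\rho$. The left side of (8) is then at least
$$\operatorname{Tr}A(A+2s\rho)^{-1}\ge\tfrac12\operatorname{Tr}K(K+s\rho)^{-1}. \qquad∎$$

*Proof of Proposition 4.4(a).* Split $[d]$ into $r$ groups of size $r$. Let $\Pi$ project onto the vectors that are constant on groups and sum to zero. Put $A=\mathrm{Id}+t\Pi$ with $t$ large.

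Since $\Pi_{ii}\le1/r$, the choice $D=\mathrm{Id}$ gives $\kappa_b\le1+r/b$. Every positive diagonal $D\preceq A$ has $D_{ii}\le1/(A^{-1})_{ii}\le2$. So (8) gives $b\kappa_b\ge r-1-o(1)$ as $t\to\infty$.

As $t\to\infty$, $A_I^\dagger$ tends to the projector onto the vectors that are supported on $I$ and have equal group sums. If $I$ misses a group, all these vectors are orthogonal to $\mathbf 1$. Since $\mathbf 1^{\mathsf T}A^{-1}\mathbf 1=d$, we get
$$\limsup_{t\to\infty}\,1/T_{b'}\le\mathbb P\{I\text{ meets every group}\}.$$
For large $r$, a given group is missed with probability at least $(1-b'/(d-r))^r\ge\frac12r^{-1/2}$. The group counts are negatively associated [JP83]. Hence the right side is at most $(1-\frac12r^{-1/2})^r\le e^{-\sqrt r/2}$. ∎

*Proof of Proposition 4.4(b).* Suppose $u_I$ is supported on $I$ and $\mathbb Eu_I=x$. For every $g$ we have $\|u_I\|_A^2\ge2\langle g,u_I\rangle-g^{\mathsf T}A_I^\dagger g$. Taking $g=G_b^{-1}x$ gives $\mathbb E\|u_I\|_A^2\ge x^{\mathsf T}G_b^{-1}x$, with equality for $u_I=A_I^\dagger g$. Hence
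$$x^{\mathsf T}\Gamma_bx=\min_u\ \mathbb E\|u_I-x\|_A^2 .$$

Given an optimal family, assign to each $(b+1)$-set the average of $u_I$ over its $b$-subsets. The new family is feasible for block size $b+1$. If $U$ denotes this averaging operator, then
$$U^*U=\frac{(d-b)+\mathrm{Adj}}{(b+1)(d-b)},$$
where $\mathrm{Adj}$ is the adjacency matrix of the Johnson graph on $b$-sets. Its second eigenvalue is $(b-1)(d-b-1)-1$ [BCN89, §9.1]. Applying this to each coordinate of the mean-zero family $A^{1/2}(u_I-x)$ gives
$$\Gamma_{b+1}\preceq\frac{b(d-b-1)}{(b+1)(d-b)}\,\Gamma_b .$$
Now substitute into $N_b-1=\frac bd\lambda_{\max}(A^{-1}\Gamma_b)-\frac{d-b}d$. ∎

## Appendix B. Proofs for Section 4.3

Consider $d$ independent uniform points in $\mathbb T^q$. Let $K^{(1)}$ and $K^{(2)}$ be the matrices on these points of the kernels with Fourier coefficients $\mu_\omega$ and $\mu_\omega^2$. Then $\|f_w\|_{\mathcal H}^2=w^{\mathsf T}K^{(1)}w$ and $\|f_w\|_{L^2}^2=w^{\mathsf T}K^{(2)}w$. For $\theta_1,\theta_2,\rho\ge0$, not all zero, put
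$$M=\theta_1K^{(1)}+\theta_2K^{(2)}+\rho,\qquad\phi(t)=\theta_1t^{1-2\beta}+\theta_2t^{1-4\beta}+\rho .$$
The matrix $M$ is almost surely positive definite. We need two lemmas, which are proved in B.2.

**Lemma B.1.** Let $q\ge3$. The following hold for $M$, with constants independent of $\theta_1,\theta_2,\rho$.

(a) For $1\le j\le d$, $\mathbb E\,[1/v_1(\{2,\dots,j\})]\lesssim1/\phi(j)$.

(b) $\mathbb E\,v_1(\{2,\dots,d\})\lesssim\phi(d)$.

(c) If $b\le cd/\log d$, then $\|V_{\lfloor b/2\rfloor}\|\lesssim\phi(b)$ with probability at least $0.99$.

**Lemma B.2.** Let $z_1,\dots,z_n$ be i.i.d. bounded vectors in a separable Hilbert space. Let $\Sigma$ and $\hat\Sigma$ be their population and empirical second moment operators. Suppose $\langle z_1,(\Sigma+\lambda)^{-1}z_1\rangle\le B$ almost surely, where $B\ge2$. If $n\ge CB\log B$, then with probability at least $0.99$,
$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).$$

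For $z_i=k(\cdot,x_i)$, the quadratic form in Lemma B.2 equals $\sum_\omega\mu_\omega/(\mu_\omega+\lambda)\lesssim\lambda^{-1/(2\beta)}$. Write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. For admissible $\lambda$, with probability at least $0.99$, all $f\in\mathcal H$ therefore satisfy
$$\tfrac12\big(\|f\|_{L^2}^2+\lambda\|f\|_{\mathcal H}^2\big)\le\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2\le\tfrac32\big(\|f\|_{L^2}^2+\lambda\|f\|_{\mathcal H}^2\big). \tag{9}$$

### B.1 Derivation of the rates in Table 1

*Proof of Theorem 4.5.* Let $\rho>0$. By (4), $M\succeq\rho\,\mathrm{Id}$ and Lemma B.1(c),
$$T_b(M)\lesssim\frac db\cdot\frac{\phi(b)}\rho$$
with probability at least $0.99$.

The mean of $1/(H_{2b-1})_{11}$ over the points is the quantity in Lemma B.1(a) with $j=2b$. By (4), parts (a) and (b) of that lemma, and Markov's inequality,
$$T_b(M)\ge\frac d{4b}(H_{2b-1})_{11}(M^{-1})_{11}\gtrsim\frac db\cdot\frac{\phi(b)}{\phi(d)}$$
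with probability at least $0.98$. The two bounds match when $\phi(d)\lesssim\rho$.

For the full kernel, take $(\theta_1,\theta_2,\rho)=(1,0,n\lambda)$.

For the Nyström method, the landmarks are independent uniform points. By (9), $\frac12M\preceq A\preceq\frac32M$ with $(\theta_1,\theta_2,\rho)=(\lambda,1,\lambda\gamma)$. These inequalities pass to principal submatrices, so $T_b(A)$ and $T_b(M)$ differ by a factor of at most $3$. In both cases the stated condition gives $\phi(d)\le2\rho$.

For random features, $A\succeq\lambda\,\mathrm{Id}$ and $A_{ii}\le2/p+\lambda\le3\lambda$. By (6), $p/b\le T_b\le1+3p/b$ for every $b\le p$. ∎

*Proof of Theorem 4.6: lower bounds.* Since $\epsilon$ is small, there is a frequency $\omega\ne0$ with $4\epsilon\le\mu:=\mu_\omega\lesssim\epsilon$. Put
$$f_*(x)=\sqrt{2\mu}\cos(2\pi\omega\cdot x).$$
Then $\|f_*\|_{\mathcal H}=1$ and $\|f_*\|_{L^2}^2=\mu$. Test error at most $\epsilon$ forces
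$$\langle f_{w^\tau},f_*\rangle_{L^2}\ge\mu-\sqrt{\epsilon\mu}\ge\mu/2 . \tag{10}$$

For the full kernel and the Nyström method, the left side of (10) is $\langle g,w^\tau\rangle$ with $g_i=\mu f_*(x_i)$. In particular $g_i^2\le2\mu^3$. We claim that for every fixed block $I$ of size $b$,
$$\mathbb E\,g^{\mathsf T}M_I^\dagger g\lesssim\mu^3\,b/\phi(b). \tag{11}$$
The left side involves only $b$ independent points, so we may compute it with $d=2b$ and a uniform $I$. Then (4) gives $G_b\preceq\Gamma_b^{-1}\preceq2H_{2b-1}^{-1}$, and Lemma B.1(a) proves (11).

*Full kernel.* We have $A\succeq K^{(1)}$ and $\|w_*\|_A^2\le y^{\mathsf T}K^{-1}y\le\|f_*\|_{\mathcal H}^2=1$. By (1) and (11),
$$\mathbb E\langle g,w^\tau\rangle^2\lesssim\tau\mu^3b^{2\beta}.$$
So (10) has probability at most $C\tau\mu b^{2\beta}$. Success with probability $1/2$ requires $\tau\gtrsim1/(\epsilon b^{2\beta})$.

*Nyström method.* The objective is nonnegative and equals $\|w-w_*\|_A^2$ plus its minimum. Hence $\|w_*\|_A^2\le\|y\|^2/n\le2\mu$. On the event (9) we have $A\succeq\frac12K^{(2)}$, so (1) gives
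$$\langle g,w^\tau\rangle^2\le4\mu\sum_{t<\tau}g^{\mathsf T}(K^{(2)})_{I_t}^\dagger g .$$
By (11), the right side has mean at most $C\tau\mu^4b^{4\beta}$. So (10) has probability at most $0.01+C\tau\mu^2b^{4\beta}$. Success requires $\tau\gtrsim1/(\epsilon b^{2\beta})^2$.

*Random features.* At most $\min(p,b\tau)$ features have been updated. Unless one of them has frequency $\pm\omega$, the predictor is orthogonal to $f_*$. So (10) has probability at most $2\mu\min(p,b\tau)$. This bounds both $\tau$ and $p$ from below.

*Proof of Theorem 4.6: upper bounds.* In each case we obtain test error $O(\lambda)$, so it suffices to take $\lambda$ to be a small constant multiple of $\epsilon$. Put
$$\xi=\frac1{\lambda b^{2\beta}}\ge1,\qquad r=\big\lceil C_1\lambda^{-1/(2\beta)}\log(1/\lambda)\big\rceil .$$
For large $C_1$, $\lambda$ is admissible for every sample size at least $r$, and $b\le cr/\log r$. Also $r/b\lesssim\xi\log(1/\lambda)$.

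We use independent uniform blocks. Since $\|f_*\|_\infty\le\|f_*\|_{\mathcal H}\le1$, all three systems have $\|w_*\|_A^2\le1$. Suppose $T_b\le T$, and take $\tau=\lceil T\log(100/\lambda)\rceil$. Proposition 3.1(a) and Markov's inequality give
$$\|w^\tau-w_*\|_A^2\le\lambda \tag{12}$$
with probability at least $0.99$. In each case below, the failure probabilities sum to less than $1/2$.

*Full kernel.* Take $n=r$. Let $\hat w=(K+r\lambda)^{-1}y$ and $\hat f=f_{\hat w}$. Then
$$\|\hat f\|_{\mathcal H}^2+r\lambda\|\hat w\|^2=y^{\mathsf T}(K+r\lambda)^{-1}y\le1 . \tag{13}$$
The residual vector is $r\lambda\hat w$, so its mean square is at most $\lambda$. Since $\|\hat f-f_*\|_{\mathcal H}\le2$, (9) gives
$$\|\hat f-f_*\|_{L^2}^2+\lambda\|\hat f-f_*\|_{\mathcal H}^2\le10\lambda . \tag{14}$$
By (12), $\|f_{w^\tau}-\hat f\|_{L^2}^2\le\|f_{w^\tau}-\hat f\|_{\mathcal H}^2\le\lambda$. The test error is therefore $O(\lambda)$. Theorem 4.5 allows $T\lesssim r/b+\xi$.

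*Nyström method.* Take $p=r$, any $n\ge r$, and $\gamma=r\lambda$. Define $\hat w$ as above, using only the landmarks. By (13), (14) and (9) for the full sample, the objective at $\hat w$ is at most $15\lambda+\lambda$. By (12), the objective at $w^\tau$ is at most $17\lambda$. Hence
$$\|f_{w^\tau}-f_*\|_n^2\le17\lambda,\qquad\|f_{w^\tau}\|_{\mathcal H}^2\le17 .$$
By (9), the test error is $O(\lambda)$. Theorem 4.5 allows $T\lesssim r/b+\xi+\xi^2$.

*Random features.* Take $p=\lceil1/\lambda\rceil\ge b$ and any $n\ge C\lambda^{-1}\log(1/\lambda)$. Since $k(x,x')=\mathbb E\,\varphi(x)\varphi(x')$, we can write $f_*=\mathbb E[u\varphi]$, where $u$ is a function of $\varphi$ with $\mathbb Eu^2\le1$. Put $\bar w_j=u(\varphi_j)/\sqrt p$ and $\bar f=f_{\bar w}$. Then $\mathbb E\|\bar w\|^2\le1$, and $\mathbb E(\bar f(x)-f_*(x))^2\le2/p$ for each $x$. With probability at least $0.9$,
$$\|\bar f-f_*\|_n^2+\|\bar f-f_*\|_{L^2}^2+\lambda\|\bar w\|^2\le50\lambda .$$
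By (12), the objective at $w^\tau$ is at most $51\lambda$. Condition on the features, and apply Lemma B.2 to the rows of $Z$ with $B=2/\lambda$. This gives
$$\|f_{w^\tau}-\bar f\|_{L^2}^2\le2\big(\|f_{w^\tau}-\bar f\|_n^2+\lambda\|w^\tau-\bar w\|^2\big)\lesssim\lambda .$$
The test error is again $O(\lambda)$, and we may take $T=1+3p/b$. ∎

### B.2 Supporting lemmas

*Proof of Lemma B.1(a).* By the minimum formula (2), $v_1$ is superadditive in the matrix. It therefore suffices to treat each term of $M$ separately and keep the one that contributes most to $\phi(j)$. The term $\rho$ is trivial.

Consider a kernel with coefficients of order $(1+|\omega|)^{-aq}$, where $a\in\{2\beta,4\beta\}$. Its RKHS norm is equivalent to the Sobolev norm of order $\sigma=aq/2$. Suppose $f(x_1)=1$ and $f(x_2)=\dots=f(x_j)=0$. Every $u$ feasible in (2) has $\sum_lu_lf(x_l)=1$, so Cauchy–Schwarz gives $1/v_1\lesssim\|f\|_{H^\sigma}^2$.

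We now construct such an $f$. Let $h=j^{-1/q}$. For the points $x_l$, $2\le l\le j$, within distance $h/2$ of $x_1$, write $x_l=x_1+hz_l$. Fix a smooth function $\chi$ supported in $\{|z|<1/2\}$ with $\chi(0)=1$. Define
$$f(x_1+hz)=\Psi(z):=\chi(z)\prod_l\Big(1-\frac{\langle z,z_l\rangle}{|z_l|^2}\Big),$$
and let $f$ vanish outside this ball. It has the required values.

On the ball, the norm $|||\Psi|||=\sum_{|\alpha|\le\lceil\sigma\rceil}\sup|\partial^\alpha\Psi|/\alpha!$ is submultiplicative. The $l$-th affine factor has norm at most $C/|z_l|$. Scaling, and interpolation between $L^2$ and $H^{\lceil\sigma\rceil}$, give
$$\|f\|_{H^\sigma}^2\lesssim h^{q-2\sigma}\,|||\Psi|||^2\lesssim j^{a-1}\prod_l\frac{C^2}{|z_l|^2}.$$
By independence, the product has mean at most
$$\Big(1+\frac1j\int_{|z|<1/2}\frac{C^2}{|z|^2}\,dz\Big)^{j-1}\lesssim1 .$$
The integral is finite because $q\ge3$. This is the only use of that assumption. ∎

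*Proof of Lemma B.1(b) and (c).* We use local polynomial reproduction, as in [Wen05, Chapter 3]. Let $r=\lceil2\beta q\rceil$. Divide the cube of side $h\le1$ centered at $x_i$ into $Q^q$ equal subcubes. Call $h$ *good* if every subcube contains a point indexed by $J$.

Polynomials $P$ of degree at most $r$ satisfy $\sup|\nabla P|\le Ch^{-1}\sup|P|$ on the cube. So for a large constant $Q$ and a good $h$, we have $\sup|P|\le2\max_l|P(x_l)|$, where the maximum is over the points of $J$ in the cube. By duality, there are weights $c_l$ on these points such that
$$\sum_l|c_l|\le2,\qquad P(x_i)=\sum_lc_lP(x_l)\quad\text{for all such }P .$$
Taylor's theorem then gives
$$\Big|e^{2\pi\mathrm i\,\omega\cdot x_i}-\sum_lc_le^{2\pi\mathrm i\,\omega\cdot x_l}\Big|\lesssim\min\big(1,(h|\omega|)^{r+1}\big).$$
For $a\in\{2\beta,4\beta\}$, we have
$$\sum_\omega(1+|\omega|)^{-aq}\min\big(1,(h|\omega|)^{2r+2}\big)\lesssim h^{(a-1)q}.$$
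Using $u=e_i-\sum_lc_le_l$ in (2), we conclude that $v_i(J)\lesssim\phi(h^{-q})$ whenever $h$ is good. In all cases $v_i(J)\le M_{ii}\le\phi(1)$.

Consider the scales $h_t=2^tb^{-1/q}\le1$ for $t=0,1,\dots$. Suppose that
$$\mathbb P\{h_t\text{ is not good}\}\le C\exp(-c2^{tq}). \tag{15}$$
Split according to the first good scale, and use the bound $\phi(1)$ if there is none. Since $\phi(b2^{-tq})\le2^{4\beta tq}\phi(b)$, the resulting series converges and gives $\mathbb Ev_i(J)\lesssim\phi(b)$.

For (b), take $b=d$ and $J=\{2,\dots,d\}$. Then (15) holds over the random points by a union bound on the subcubes.

For (c), consider the event that, for all $i$ and $t$, every subcube contains at least $\frac12(d-1)(h_t/Q)^q$ points other than $x_i$. By the scalar Chernoff bound, this fails with probability at most $Cd\log d\cdot\exp(-d/(Cb))$. This is below $0.01$ when $b\le cd/\log d$ with $c$ small. On this event, a uniform $J$ of size $\lfloor b/2\rfloor$ misses a given subcube with probability at most $\exp\big(-\frac12\lfloor b/2\rfloor(h_t/Q)^q\big)$. Thus (15) holds over $J$ for every $i$. ∎

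*Proof of Lemma B.2.* This argument is standard; see [RCR15]. Put $\zeta_i=(\Sigma+\lambda)^{-1/2}z_i$. The centered operators $\zeta_i\otimes\zeta_i-\mathbb E\,\zeta_i\otimes\zeta_i$ have norm at most $B$. Their variance has norm at most $B$ and trace at most $B^2$. The intrinsic dimension Bernstein inequality [Min17] then bounds the probability that their average has norm above $1/2$ by $CB\exp(-cn/B)$, for $n\ge CB$. ∎

### B.3 Proof of Proposition 4.7

The matrix $K$ is circulant, with eigenvalues of order $n(1+|j|)^{-2\beta}$ for $|j|\le n/2$. Hence $K\preceq K+n\lambda\preceq CK$, and it suffices to treat $K$. Let $\Delta$ be the cyclic difference operator. Comparing Fourier multipliers gives
$$g^{\mathsf T}K^{-1}g\asymp\|g\|^2/n+n^{2\beta-1}\|\Delta^\beta g\|^2 .$$

The quantity $g^{\mathsf T}K_I^\dagger g$ is the least value of $\|f\|_{\mathcal H}^2$ over functions that interpolate $g$ on $I$. For every such $f$, we have $\|f\|_{\mathcal H}^2\gtrsim\int|f^{(\beta)}|^2$ and
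$$|\Delta^\beta f(x_i)|^2\lesssim n^{1-2\beta}\int_{x_i}^{x_{i+\beta}}|f^{(\beta)}|^2 .$$
Therefore
$$g^{\mathsf T}K_I^\dagger g\gtrsim n^{2\beta-1}\sum_{i:\ \{i,\dots,i+\beta\}\subseteq I}(\Delta^\beta g)_i^2 .$$
Each of these inclusions has probability at least $(b/2n)^{\beta+1}$. Also $G_b\succeq G_1=\mathrm{Id}/n$. Together these give $G_b\succeq c\,(b/n)^{\beta+1}K^{-1}$. ∎
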